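# Linear discriminant rules under misspecified factor models: Exact min-max error rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-group Gaussian discrimination is studied when the covariance matrix has a stable, but possibly inexact, least squares approximation by a factor model. For this problem Duarte Silva gave a worst-case error bound that exceeds the Bayes error whenever the factor model is allowed to be wrong. We show that, under the same assumptions, a tuning-free convex rule attains the Bayes error uniformly, whatever the degree of misspecification.

We then remove the assumption of bounded eigenvalues. When there are many more variables than observations, the limiting min-max error is an explicit step function of the growth exponent of the weakest factor. There are infinitely many steps. They accumulate at the Bayes error, and the earlier bound is the highest of them. The same rule attains every step, and the matching lower bounds hold for all classifiers.

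**Key words:** Discriminant Analysis, High Dimensionality, Factor Models, Min-Max Error, Chebyshev Polynomials.

**AMS subject classification:** 62H30, 62C20

## 1 Introduction

Fisher's linear rule breaks down when the number of variables, $p$, is much larger than the number of observations, $n$. Bickel and Levina [2] showed that the rule that ignores all correlations does not, and they bounded its error by means of the Kantorovich inequality. Duarte Silva [9] (see also [10]) replaced the diagonal covariance estimate by a least squares factor fit. For $(\ln p)/n\to0$, Theorem 1 of [9] bounds the limiting worst-case error by

$$1-\Phi\left(\frac{\sqrt K}{1+K}\,c\right). \tag{1}$$

Here $c$ is the smallest Mahalanobis distance allowed between the groups, and $K$ bounds the condition number of the covariance matrix relative to its factor approximation. The theorem assumes bounded eigenvalues and a fit that is stable under small entrywise perturbations.

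Later work obtains the Bayes error from other assumptions. These include sparsity of the discriminant direction [4, 5, 11], sparsity of the covariance matrix and the mean difference [16], groups that differ only through latent factors [3], and spiked covariance matrices with diverging spikes [6]. For $p$ proportional to $n$, exact limits are known for ridge rules with random means [7] and for the best relative condition number achievable by eigenvalue shrinkage in a spiked model [8]. As far as we know, none of this work determines the min-max error on the parameter space of [9], which places no explicit sparsity condition on the loadings or on the residual correlations.

We show that this min-max error is the Bayes error $1-\Phi(c/2)$, for every $K$. We also let the eigenvalues diverge. Suppose that there are $q$ factors, that $p/n\to\infty$, and that the $q$-th eigenvalue may be as large as $(n/\ln p)^\alpha$, where $1/(2\alpha)$ is not an integer. Then the min-max error converges to

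$$1-\Phi\left(\frac c2\cdot\frac{(\sqrt K+1)^{2m}-(\sqrt K-1)^{2m}}{(\sqrt K+1)^{2m}+(\sqrt K-1)^{2m}}\right),\qquad m=\left\lceil\frac1{2\alpha}\right\rceil .$$

The case $m=1$ is (1). The main new step is to show that stability of the fit forces a resolvent of the residual matrix to be bounded on $\ell_1$.

Section 2 defines the rule and Section 3 states the results. Section 4 evaluates the limits numerically, and Section 5 discusses what remains open. The proofs are in Appendices A and B.

## 2 A Penalized Linear Discriminant Rule

Let $Y$ be uniform on $\{0,1\}$, and let $X$ given $Y$ follow $N_p(\mu_Y,\Sigma)$. Write

$$\theta=(\mu_0,\mu_1,\Sigma),\qquad \Delta=\mu_1-\mu_0,\qquad d_\theta^2=\Delta^T\Sigma^{-1}\Delta,\qquad \bar\Phi=1-\Phi .$$

The Bayes rule has direction $\Sigma^{-1}\Delta$ and error $\bar\Phi(d_\theta/2)$. The training groups have sizes $n_0$ and $n_1$, with $n=n_0+n_1$ and $n_0/n$ bounded away from 0 and 1. Their means are $\bar X_0$ and $\bar X_1$. We put $\hat\Delta=\bar X_1-\bar X_0$ and denote the pooled covariance matrix by $S$.

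Fix $q\ge1$ and $k_0>0$. A *fit* of $\Sigma$ is a minimizer $(\beta,\Omega)$ of the Frobenius criterion

$$\|\Sigma-\beta\beta^T-\Omega^2\|_F^2 \tag{2}$$

over $p\times q$ matrices $\beta$ with $\beta(j,a)=0$ for $a>j$, and diagonal matrices $\Omega$ with $\Omega(j,j)>k_0$. We write

$$F=\beta\beta^T+\Omega^2,\qquad R=\Sigma-F .$$

The rule of [9] aims at the direction $F^{-1}\Delta$, and so discards $R$. Our rule does not compute a fit. Put $\|w\|_A=(w^TAw)^{1/2}$ and

$$\eta=\sqrt{\frac{\ln p}{\min(n_0,n_1)}},\qquad \pi(w)=8\eta\sum_j\sqrt{S(j,j)}\,|w_j| .$$

Let $\hat w$ solve the second-order cone program

$$\text{maximize }\ w^T\hat\Delta-\pi(w)\quad\text{subject to }\ \|w\|_S+\pi(w)\le1, \tag{3}$$

and classify by

$$\delta_P(X)=\mathbf 1\left(\hat w^T\left[X-\tfrac12(\bar X_0+\bar X_1)\right]>0\right). \tag{4}$$

This is a variant of the ROAD rule of Fan, Feng and Tong [11], with a pivotal penalty as in the square-root lasso [1]. We claim no novelty for this type of rule. It uses neither $q$ nor any of the constants introduced below.

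## 3 Asymptotic Properties

Let $W(\delta,\theta)$ be the misclassification probability of a rule $\delta$, averaged over training samples, and let $\overline W_\Gamma(\delta)=\sup_{\theta\in\Gamma}W(\delta,\theta)$. Fix positive constants $c,k_1,k_2,M$, a constant $K>1$, and a compact set $B\subset\ell_2$. Vectors in $\mathbb R^p$ are padded with zeros when regarded as sequences. For $\kappa=\kappa_n\in[1,\infty]$ define

$$\Gamma(\kappa)=\left\{\theta:\ \begin{array}{l} d_\theta\ge c,\quad \Delta\in B,\\ \lambda_{\min}(\Sigma)\ge k_1,\quad \max_j\Sigma(j,j)\le k_2,\quad \lambda_q(\Sigma)\le\kappa,\\ \Sigma\text{ has an }M\text{-stable fit with }\lambda_{\max}(F^{-1}\Sigma)\le K\lambda_{\min}(F^{-1}\Sigma)\end{array}\right\},$$

where $\lambda_q$ is the $q$-th largest eigenvalue. Define also

$$\Gamma_0=\{\theta\in\Gamma(\infty):\lambda_{\max}(\Sigma)\le k_2\}.$$

We now explain these conditions and relate them to those of [9].

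A fit is *$M$-stable* if it extends to a choice of fits on a neighbourhood of $\Sigma$ that is differentiable at $\Sigma$ and whose derivative in every symmetric direction $H$ satisfies

$$|\dot\beta(j,a)|,\ |\dot\Omega(j,j)|\ \le\ M\max_{j',l'}|H(j',l')|\qquad\text{for all } j,a. \tag{5}$$

Equivalently, the absolute partial derivatives of each fitted parameter have a bounded sum. This is condition (10) of [9], read with a common bound $M$, which is how it is used in (31) and (32) of that paper.

The parameter space of [9] is therefore contained in $\Gamma_0$, with $K$ the constant called $K_{0F_q}$ there. That paper also restricts the centring term to $B$ and assumes $n/p\to d<\infty$. Our upper bounds need neither condition.

The space $\Gamma(\kappa)$ bounds the variances instead of the largest eigenvalue. This matters because a factor model with communalities bounded away from zero has a largest eigenvalue of order $p$, and so eventually leaves $\Gamma_0$.

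For integers $m\ge1$ put

$$\rho=\frac{\sqrt K-1}{\sqrt K+1},\qquad \tau_m=\frac{1-\rho^{2m}}{1+\rho^{2m}},\qquad E_m=\bar\Phi\left(\frac{c\,\tau_m}2\right). \tag{6}$$

Then $E_1$ is the bound (1), and $E_m$ decreases strictly to $\bar\Phi(c/2)$.

**Theorem 1.** *Let $n,p\to\infty$ with $(\ln p)/n\to0$.*

*(a) For every $K$,*

$$\sup_{\theta\in\Gamma_0}\left\{W(\delta_P,\theta)-\bar\Phi(d_\theta/2)\right\}\to0,\qquad\text{so that}\qquad \limsup\overline W_{\Gamma_0}(\delta_P)\le\bar\Phi(c/2).$$

*The same holds on $\Gamma(\kappa)$ whenever $\ln\kappa=o(\ln(n/\ln p))$.*

*(b) If $m\ge1$ is fixed and $\kappa^{2m-2}(\ln p)/n\to0$, then*

$$\limsup\overline W_{\Gamma(\kappa)}(\delta_P)\le E_m .$$

*For $m=1$ there is no condition on $\kappa$, and $\kappa=\infty$ is allowed.*

Appendix A contains the proof. The upper bounds also hold for the error in each group separately, which is the criterion used in [9].

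Lower bounds require constants that do not make the parameter space too small. We assume

$$k_0<1,\quad k_1\le\frac2{K+1},\quad k_2\ge19,\quad M\ge3,\quad \{xe_{q+1}:0\le x\le c\}\subset B, \tag{7}$$

where $e_j$ is the $j$-th coordinate vector. The infima below are over all classifiers, linear or not.

**Theorem 2.** *Assume (7), and let $n\to\infty$.*

*(a) If $(\ln p)/n\to0$, $p/n\to\infty$ and $\kappa^{2m}\ln(p/n)/n\to\infty$ for a fixed $m\ge1$, then*

$$\liminf\ \inf_\delta\overline W_{\Gamma(\kappa)}(\delta)\ge E_m .$$

*(b) If $\liminf(\ln p)/n\ge a>0$, then*

$$\liminf\ \inf_\delta\overline W_{\Gamma_0}(\delta)\ge\bar\Phi\left(\frac c2\max\{\tau_1,e^{-a/2}\}\right)>\bar\Phi(c/2).$$

By part (b), the growth condition in Theorem 1(a) is necessary. Part (a) combines with Theorem 1 to give the exact limits.

**Corollary.** *Assume (7), $(\ln p)/n\to0$ and $p/n\to\infty$. If $\kappa=(n/\ln p)^\alpha$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer, then*

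$$\lim\ \inf_\delta\overline W_{\Gamma(\kappa)}(\delta)=\lim\overline W_{\Gamma(\kappa)}(\delta_P)=E_{\lceil1/(2\alpha)\rceil}.$$

*For general $\kappa$, the Bayes error is uniformly attainable on $\Gamma(\kappa)$ if and only if $\ln\kappa=o(\ln(n/\ln p))$.*

Both statements are proved in Appendix B.

The steps arise as follows. The Bayes direction can be approximated by combinations of

$$F^{-1}\Delta,\quad (F^{-1}R)F^{-1}\Delta,\quad (F^{-1}R)^2F^{-1}\Delta,\ \dots$$

Under (5), each application of $F^{-1}R$ increases the effective $\ell_1$ norm by a factor of order at most $\kappa$. A direction can be learned while this norm is small compared with $\sqrt{n/\ln p}$. Thus $m$ counts the terms that can be learned, and $E_m$ is the worst-case error of their best combination.

## 4 Size of the Improvement

Table 1 evaluates (6) for $c=3$. The value $K=3.82$ is the one reported for data condition C in [9].

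**Table 1.** Limiting min-max error rates for $\kappa=(n/\ln p)^\alpha$ and for $\Gamma_0$

| $K$ | Bound (1), for $\Gamma_0$ | $\alpha>\frac12$ | $\frac14<\alpha<\frac12$ | $\frac16<\alpha<\frac14$ | $\frac18<\alpha<\frac16$ | $\Gamma_0$ |
|---|---|---|---|---|---|---|
| 3.82 | 0.112 | 0.112 | 0.071 | 0.067 | 0.067 | 0.067 |
| 20 | 0.261 | 0.261 | 0.140 | 0.094 | 0.077 | 0.067 |

The gain could not have come from a finer analysis of the direction $F^{-1}\Delta$. Appendix B exhibits a point of $\Gamma_0$ at which that direction has error exactly $E_1$.

## 5 Discussion and Perspectives for Further Research

Under the assumptions of [9], misspecification of the factor model has no asymptotic cost. The bound (1) is instead the exact min-max error of the larger problem with unrestricted factor strength and $p/n\to\infty$. Strong factors make the worst case harder because they keep the fit stable even when the residual correlations are too diffuse to be learned.

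Stability cannot be omitted from Theorem 1(a). Without it, no rule improves on $E_1$ when $p/n\to\infty$, even with bounded eigenvalues (see the end of Appendix B).

Some questions remain open. When $1/(2\alpha)$ is an integer, our results only place the min-max error between two adjacent steps. When $p/n$ stays bounded, Theorem 1 applies, but we do not claim that its part (b) is sharp. We have not studied rates of convergence or finite sample behaviour, and the constant 8 in the penalty was chosen for the convenience of the proof.

## A Proof of Theorem 1

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator norms on $\ell_1$ and $\ell_2$. Constants $C$ depend only on $m$ and on the fixed quantities defining $\Gamma(\infty)$. Note that $d_\theta$ is bounded on $\Gamma(\infty)$.

We first show that $\delta_P$ competes with every direction of moderate $\ell_1$ norm. The argument is a standard one (compare [15]).

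**Lemma 1.** *Let $\theta_n\in\Gamma(\infty)$. Let $w_n$ be nonrandom vectors with $\|w_n\|_\Sigma=1$, $\liminf w_n^T\Delta>0$ and $\eta\|w_n\|_1\to0$. Then $W(\delta_P,\theta_n)\le\bar\Phi(w_n^T\Delta/2)+o(1)$.*

*Proof.* Put $|w|=\sum_j\sqrt{\Sigma(j,j)}\,|w_j|$. Chi-square and normal tail bounds, with a union bound over coordinates, show that with probability tending to one

$$4\eta|w|\le\pi(w)\le16\eta|w|,\qquad |w^T(\bar X_y-\mu_y)|\le2\eta|w|\qquad\text{for all } w \text{ and } y=0,1. \tag{8}$$

Write $S=\Sigma^{1/2}Z^TZ\Sigma^{1/2}/\nu$, where $\nu=n-2$ and $Z$ is a $\nu\times p$ standard Gaussian matrix. Gordon's comparison inequality, in the form given in [17], states that for continuous $\psi$ and real $x$,

$$\Pr\Big(\min_{\|v\|_2=1}\{\|Zv\|_2+\psi(v)\}<x\Big)\le2\Pr\Big(\|\xi\|_2+\min_{\|v\|_2=1}\{\zeta^Tv+\psi(v)\}\le x\Big),$$

where $\xi\in\mathbb R^\nu$ and $\zeta\in\mathbb R^p$ are independent standard Gaussian vectors.

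Take $\psi(v)=2\sqrt{\ln p}\,|\Sigma^{-1/2}v|$ and $x=\sqrt\nu-\nu^{1/4}$. With probability at least $1-2/p$ we have $|(\Sigma^{1/2}\zeta)_j|\le2\sqrt{\Sigma(j,j)\ln p}$ for all $j$, and then the minimum on the right is nonnegative. The right side therefore tends to zero. Together with (8), this gives, with probability tending to one,

$$(1-\nu^{-1/4})\|w\|_\Sigma\le\|w\|_S+\pi(w)\qquad\text{for all } w. \tag{9}$$

Let $\hat v$ be the optimal value in (3) and let $\hat\mu=(\bar X_0+\bar X_1)/2$. By (8), both $\hat w^T(\mu_1-\hat\mu)$ and $\hat w^T(\hat\mu-\mu_0)$ are at least $\hat v/2$. By (9), $\|\hat w\|_\Sigma\le(1-\nu^{-1/4})^{-1}$. When $\hat v>0$, the conditional error in each group is therefore at most $\bar\Phi((1-\nu^{-1/4})\hat v/2)$.

Finally, $\|w_n\|_S\to1$, $\pi(w_n)\to0$ and $w_n^T(\hat\Delta-\Delta)\to0$ in probability. Rescaling $w_n$ to be feasible in (3) gives $\hat v\ge w_n^T\Delta-o_P(1)$. Errors are bounded, so the lemma follows on taking expectations. ∎

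The next lemma draws out the consequences of stability. Its constants do not depend on the strength of the factors.

**Lemma 2.** *Let $\theta\in\Gamma(\infty)$, and let $s$ be the smallest eigenvalue of $\beta^T\beta$. Then:*

*(i) $F/K\preceq\Sigma\preceq KF$, $\ \|R\|_2\le C$, and $\lambda_{\max}(R)\le s\le\lambda_q(\Sigma)$.*

*(ii) $\|Rx\|_2\le C\sqrt s\,\|x\|_1$ for all $x$.*

*(iii) $\|F^{-1}\|_1\le C$.*

*(iv) There is a constant $\omega>1$ such that, if $s>0$, the matrix $G=(\omega I-R/s)^{-1}$ satisfies $\|G\|_1\le C$.*

*Proof.* Every $p\times q$ matrix can be brought to the required triangular form by an orthogonal factor on the right. Hence $\beta$ minimizes (2) among all $p\times q$ matrices. The constraint on $\Omega$ is open, so every fit satisfies

$$R\beta=0,\qquad \operatorname{diag}R=0. \tag{10}$$

Let $o_1,\dots,o_q$ be orthonormal eigenvectors of $\beta^T\beta$, with eigenvalues $s_1\ge\dots\ge s_q=s$, and put $b_a=\beta o_a$. The $b_a$ are orthogonal, and

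$$\beta\beta^T=\sum_ab_ab_a^T,\qquad \|b_a\|_2^2=s_a,\qquad \|b_a\|_\infty^2\le\min(k_2,s_a).$$

(i) Since $F$ and $\Sigma$ have the same diagonal, 1 lies between the extreme eigenvalues of $F^{-1}\Sigma$. These therefore lie in $[1/K,K]$. If $\beta^Tx=0$, then $|x^TRx|\le Kx^TFx\le Kk_2\|x\|_2^2$. With (10), this bounds $\|R\|_2$.

Suppose that $Ru=\lambda u$ for a unit vector $u$ and some $\lambda>s$. Then $\beta^Tu=0$, and replacing $b_qb_q^T$ by $\lambda uu^T$ changes (2) by $s^2-\lambda^2<0$. This is impossible, so $\lambda_{\max}(R)\le s$. If $s>0$, the range of $\beta$ has dimension $q$, and $x^T\Sigma x\ge s\|x\|_2^2$ on it. Hence $s\le\lambda_q(\Sigma)$.

(ii) By (i), the matrix $(sI-R)(\|R\|_2I+R)$ is positive semidefinite. Its diagonal entries and (10) give $\|Re_j\|_2^2\le s\|R\|_2$. Now apply the triangle inequality.

(iii) Differentiate $R\beta=0$ in the direction $H$, and multiply on the right by $o_a$. With the notation $\dot b_a=\dot\beta o_a$ and $\dot D=2\Omega\dot\Omega$, we obtain

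$$Hb_a=(s_aI-R)\dot b_a+\beta\dot\beta^Tb_a+\dot Db_a. \tag{11}$$

By (5), both $\|\dot b_a\|_\infty$ and $\|\dot D\|_2$ are at most $C\max|H(j,l)|$.

Take $H=\sigma\sigma^T$ with $\sigma=\operatorname{sign}(b_a)$, and multiply (11) by $b_a^T$. This gives

$$\|b_a\|_1^2=2s_a\,b_a^T\dot b_a+b_a^T\dot Db_a\le Cs_a\|b_a\|_1+Cs_a,$$

and therefore

$$\|b_a\|_1\le C(s_a+\sqrt{s_a}). \tag{12}$$

Let $b=(b_1,\dots,b_q)$, $N=I_q+b^T\Omega^{-2}b$ and $\Lambda=\operatorname{diag}(1+s_a)$. By (12), $|b_{a'}^T\Omega^{-2}b_a|\le C(1+s_a)$, so $N\Lambda^{-1}$ has bounded entries. Its determinant is bounded away from zero, because $N\succeq\min(1,1/k_2)\Lambda$. Hence its inverse $\Lambda N^{-1}$ has bounded entries. Every factor in the Woodbury formula

$$F^{-1}=\Omega^{-2}-\Omega^{-2}(b\Lambda^{-1})(\Lambda N^{-1})\,b^T\,\Omega^{-2}$$

is now bounded on $\ell_1$.

(iv) Let $\beta^Tz=0$. In (11) take $a=q$ and $H=\sigma b_q^T+b_q\sigma^T$, with $\sigma=\operatorname{sign}(z)$. Multiplying by $z^T$ gives

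$$s\|z\|_1=z^T(sI-R)\dot b_q+z^T\dot Db_q .$$

The entries of $H$ are at most $2\min(\sqrt{k_2},\sqrt s)$ in absolute value. Thus $\|\dot b_q\|_\infty\le C$ and $\|\dot Db_q\|_2\le Cs$. For a constant $C_1$ we conclude that

$$\|z\|_1\le C_1\|(I-R/s)z\|_1+C_1\|z\|_2 . \tag{13}$$

Put $\omega=1+1/(2C_1)$. By (i), $G$ is positive definite and $\|G\|_2\le2C_1$. If $\beta^Tx=0$, then $z=Gx$ also satisfies $\beta^Tz=0$, and $(I-R/s)z=x-(\omega-1)z$. Inequality (13) gives

$$\|z\|_1\le C_1\|x\|_1+\tfrac12\|z\|_1+2C_1^2\|x\|_1 .$$

So $G$ is bounded in $\ell_1$ norm on the orthogonal complement of the range of $\beta$. On that range it equals $I/\omega$. The orthogonal projection onto the range has $\ell_1$ norm at most $\sum_a\|b_a\|_1\|b_a\|_\infty/s_a$, which is bounded by (12). This proves (iv). ∎

We now prove that, under the hypothesis of part (b),

$$\limsup\ \sup_{\theta\in\Gamma(\kappa)}\left\{W(\delta_P,\theta)-\bar\Phi(\tau_md_\theta/2)\right\}\le0. \tag{14}$$

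This implies (b). It also implies (a), because there the hypothesis holds for every $m$, and $\tau_m\to1$.

It suffices to consider a sequence $\theta_n\in\Gamma(\kappa)$ along which $s$ converges in $[0,\infty]$. We use the polynomial from the classical error bound for preconditioned conjugate gradients [12]. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$t_m=T_m\left(\frac{K+1}{K-1}\right)=\frac{\rho^m+\rho^{-m}}2,\qquad\text{so that}\qquad 1-t_m^{-2}=\tau_m^2 .$$

With $\ell=\lambda_{\min}(F^{-1}\Sigma)\in[1/K,1]$, define a polynomial $Q$ of degree $m-1$ by

$$1-xQ(x)=\frac1{t_m}\,T_m\left(\frac{K+1-2x/\ell}{K-1}\right).$$

Let $w^\circ=Q(F^{-1}\Sigma)F^{-1}\Delta$. The matrix $F^{-1}\Sigma$ is self-adjoint for the inner product defined by $\Sigma$, and its spectrum lies in $[\ell,K\ell]$. Hence $\|w^\circ-\Sigma^{-1}\Delta\|_\Sigma\le d_\theta/t_m$. In that inner product, the angle between $w^\circ$ and $\Sigma^{-1}\Delta$ is therefore acute, with sine at most $1/t_m$. It follows that

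$$\frac{\Delta^Tw^\circ}{\|w^\circ\|_\Sigma}\ge\tau_md_\theta,\qquad \|w^\circ\|_\Sigma\ge c(1-1/t_m). \tag{15}$$

Since $F^{-1}\Sigma=I+F^{-1}R$, we can write

$$w^\circ=F^{-1}x^\circ,\qquad x^\circ=\sum_{i=0}^{m-1}c_i(RF^{-1})^i\Delta,\qquad |c_i|\le C .$$

Fix $\varepsilon\in(0,1)$. By compactness of $B$, truncating $\Delta$ after a fixed number of coordinates gives a vector $\Delta'$ with $\|\Delta-\Delta'\|_2\le\varepsilon$ and $\|\Delta'\|_1=O(1)$. We choose a substitute $R'$ for $R$ according to the limit of $s$.

* **If $s\to0$,** take $R'=0$. By Lemma 2(ii) and (iii), $\|RF^{-1}\Delta'\|_2\to0$.

* **If $s$ has a finite positive limit,** the spectrum of $G$ stays in a fixed compact subinterval of $(0,\infty)$. We have $R=s(\omega I-G^{-1})$. Approximating $1/x$ uniformly on this interval by a fixed polynomial gives $R'$ with $\|R-R'\|_2\le\varepsilon$. By Lemma 2(iv), $\|R'\|_1=O(1)$.

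* **If $s\to\infty$,** take $R'=\omega RG=\omega s(\omega G-I)$. Then $\|R'\|_1\le Cs\le C\kappa$, and $\|R'-R\|_2=\|R^2G\|_2/s\to0$.

Let $x=\sum_ic_i(R'F^{-1})^i\Delta'$ and $w=F^{-1}x$. In all three cases,

$$\|x-x^\circ\|_2\le C\varepsilon+o(1),\qquad \|w\|_1=O(\kappa^{m-1}),$$

with the convention $\kappa^0=1$. Although $\Sigma$ may be unbounded, the inequalities $\Sigma\preceq KF$ and $F\succeq k_0^2I$ give

$$\|w-w^\circ\|_\Sigma^2\le K(x-x^\circ)^TF^{-1}(x-x^\circ)\le Kk_0^{-2}\|x-x^\circ\|_2^2 .$$

For small $\varepsilon$, (15) shows that $w_n=w/\|w\|_\Sigma$ satisfies $w_n^T\Delta\ge\tau_md_\theta-C\varepsilon-o(1)$ and $\eta\|w_n\|_1\to0$. Applying Lemma 1 and then letting $\varepsilon\downarrow0$ proves (14). ∎

## B Proof of Theorem 2 and the Corollary

We start from a tridiagonal matrix for which the Chebyshev bound is an equality. Examples of this kind are classical in the study of iterative methods [13, 14]. We spread its coordinates over layers of increasing size, add factors that make the fit stable, and hide the last layer.

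**The construction.** Let $P$ be the transition matrix of simple random walk on $\{0,\dots,m\}$, reflected so that $P(0,1)=P(m,m-1)=1$. The symmetric matrix with entries $A(i,j)=\sqrt{P(i,j)P(j,i)}$ is diagonally similar to $P$. It has zero diagonal, and its spectrum lies in $[-1,1]$.

For $0<t\le(K-1)/(K+1)$, put $J=I-tA$ and define $\vartheta>0$ by $\cosh\vartheta=1/t$. Let $J'$ be $J$ without its last row and column.

The vector with entries $\cosh((m-i)\vartheta)$ is annihilated by every row of $I-tP$ except row 0, which gives $\sinh(m\vartheta)\tanh\vartheta$. For the truncated matrix, the same holds for the vector with entries $\sinh((m-i)\vartheta)$, and row 0 gives $\cosh(m\vartheta)\tanh\vartheta$. Therefore

$$J^{-1}(0,0)=\coth(m\vartheta)\coth\vartheta,\qquad J'^{-1}(0,0)=\tanh(m\vartheta)\coth\vartheta . \tag{16}$$

When $t=(K-1)/(K+1)$ we have $e^{-\vartheta}=\rho$, and so $\tanh(m\vartheta)=\tau_m$.

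Let $g$ and $h$ be positive integers, with $h$ divisible by 3. Choose the following pairwise disjoint sets of coordinates:

* *blocks* $I_1,\dots,I_q$ of size $h$, with $a\in I_a$;
* *layers* $L_0=\{q+1\},L_1,\dots,L_m$, where $L_i$ has size $g^{2i}$.

Let $\beta$ have columns $\mathbf 1_{I_a}$, and let $U$ have the orthonormal columns $u_i=g^{-i}\mathbf 1_{L_i}$. Define

$$R=-tUAU^T,\qquad \Sigma=\beta\beta^T+I+R,\qquad \Delta=\frac{c\,e_{q+1}}{\sqrt{J^{-1}(0,0)}},\qquad \mu_1=-\mu_0=\frac\Delta2. \tag{17}$$

Then $d_\theta=c$ and $\Delta\in B$. All variances are at most 2, and the spectrum of $\Sigma$ lies in $[2/(K+1),h+1]$. For $F=\beta\beta^T+I$, the spectrum of $F^{-1}\Sigma$ lies in $[1-t,1+t]$, whose endpoints have ratio at most $K$. Moreover,

$$\operatorname{diag}R=0,\qquad \|R\|_F\le\sqrt{m+1},\qquad \|R\|_1\le2g .$$

**Lemma 3.** *If $h\ge12\sqrt{m+1}$, then $(\beta,I)$ is a fit of $\Sigma$. If also $h\ge4g$, this fit is 3-stable.*

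*Proof.* Let $L\succeq0$ have rank at most $q$, let $D\succeq0$ be diagonal, and suppose that $\|\Sigma-L-D\|_F\le\|R\|_F$. We show that $L=\beta\beta^T$ and $D=I$.

Let $E$ be the off-diagonal part of $L-\beta\beta^T$. Then $\|R-E\|_F\le\|R\|_F$, so

$$\|E\|_F^2\le2\operatorname{tr}(RE)=2\operatorname{tr}(RL),\qquad \|E\|_F\le2\sqrt{m+1}\le h/6 . \tag{18}$$

Choose disjoint sets $V$ and $V'$, each consisting of $h/3$ coordinates from every block. The submatrix $(\beta\beta^T)_{VV'}$ has $q$ singular values equal to $h/3$. By (18), $L_{VV'}$ has $q$ singular values of at least $h/6$. Since $L$ has rank at most $q$, it follows that

$$L=L_{\cdot V'}\,(L_{VV'})^+\,L_{V\cdot}, \tag{19}$$

where $+$ denotes the Moore–Penrose inverse.

Let $O$ be the set of coordinates outside the blocks. From (19),

$$\|L_{OO}\|_F\le\frac6h\|E_{OV'}\|_F\|E_{VO}\|_F\le\frac3h\|E\|_F^2 .$$

As $R$ is supported on $O\times O$, (18) now gives $\|E\|_F^2\le\frac12\|E\|_F^2$. Hence $E=0$. For any coordinate $j$ we may choose $V$ and $V'$ to avoid $j$, and (19) then expresses $L(j,j)$ through off-diagonal entries. The same formula holds for $\beta\beta^T$. Thus $L=\beta\beta^T$, and then $D=I$.

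The criterion is coercive in $(L,D)$. For matrices near $\Sigma$, its minimizers therefore exist and lie near $(\beta\beta^T,I)$. They satisfy the constraint on $\Omega$ because $k_0<1$. Their triangular loadings with positive diagonal lie near $\beta$, because the leading $q\times q$ block of $\beta$ is the identity.

In the variables $(\Sigma,\beta,D)$, the second-order term of the criterion is

$$\|H-\dot\beta\beta^T-\beta\dot\beta^T-\dot D\|_F^2-2\operatorname{tr}(\dot\beta^TR\dot\beta). \tag{20}$$

We check that (20) is strictly convex in the free entries of $(\dot\beta,\dot D)$, and we bound its minimizer. The implicit function theorem then shows that the fit is differentiable, with this minimizer as its derivative.

Let $\max|H(j,l)|\le1$. The optimal $\dot D$ cancels the diagonal in the first term. The remaining problem separates into three kinds of strictly convex problems.

1. The rows of $\dot\beta$ in $O$ solve $(hI-R_{OO})\dot\beta_O=(H\beta)_O$. The right side has entries of size at most $h$, and $R$ is symmetric with $\|R\|_1\le h/2$. These rows therefore have entries of size at most 2.

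2. For $a<a'$, the sums $\dot\beta(j,a')+\dot\beta(l,a)$ form the least squares additive fit to $H(j,l)$ on $I_a\times I_{a'}$. This fit is the row mean plus the column mean minus the overall mean. The constraint $\dot\beta(a,a')=0$ identifies the two terms, and they have size at most 2 and 3 respectively.

3. Within $I_a$, the numbers $x_j=\dot\beta(j,a)$ solve $(h-2)x_j+\sum_lx_l=\sum_{l\ne j}H(j,l)$, with sums over $I_a$. Summing over $j$ gives $|\sum_lx_l|\le h/2$. Hence $|x_j|\le(3h/2-1)/(h-2)\le2$.

Finally, $|\dot D(j,j)|\le5$, so $|\dot\Omega(j,j)|\le5/2$. ∎

**Hiding the last layer.** Put $N=g^{2m}$ and $p_0=\lfloor p/(2N)\rfloor$. Fix the blocks and the layers $L_0,\dots,L_{m-1}$. Among the other coordinates, fix $N$ disjoint bins of size $p_0$. For all choices of $g$ and $h$ made below, there is room for these sets when $n$ is large. Form $L_m$ by drawing one coordinate from each bin, uniformly and independently. This defines a prior on $u=u_m$, and the means do not depend on $u$.

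Let $f_u$ be the density of $N_p(0,\Sigma)$. Under $f_u$, the vector $Z$ of coordinates in the bins is standard Gaussian, and the law of the other coordinates does not depend on $u$. Let $f_0$ be the product of these two marginal densities. By (16), the discrimination problem with the same means and noise density $f_0$ has Bayes error

$$\bar\Phi\left(\tfrac c2\tanh(m\vartheta)\right). \tag{21}$$

Under $f_u$, the two sets of coordinates have a single nonzero canonical correlation $r<1$, which is determined by $J$. The canonical variables are $u^TZ$ and a standardized linear function $\xi$ of the other coordinates, and $\xi$ does not depend on $u$. With $\mathrm H_i$ the orthonormal Hermite polynomials, Mehler's formula gives

$$f_u/f_0=\sum_{i\ge0}r^i\,\mathrm H_i(\xi)\,\mathrm H_i(u^TZ).$$

This expansion and the usual formula for Gaussian mutual information yield

$$\int\frac{f_uf_{u'}}{f_0}=\frac1{1-r^2u^Tu'},\qquad \mathrm{KL}(f_u\,\|\,f_0)=-\tfrac12\ln(1-r^2). \tag{22}$$

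**Proof of part (a).** Take

$$t=\frac{K-1}{K+1},\qquad g=\left\lfloor\min\{\kappa/7,\ n^{1/(2m)}\}\right\rfloor,\qquad h=6g .$$

The hypotheses give $g\to\infty$, $N\le n$, $p_0\to\infty$ and $N(\ln p_0)/n\to\infty$. Since $h+1\le\kappa$, Lemma 3 shows that the prior is supported on $\Gamma(\kappa)$ for large $n$.

Let $u'$ be a draw from the posterior distribution of $u$ given the training sample. By (22) and data processing, the mutual information between $u$ and $u'$ is at most $Cn$. The inner product $u^Tu'$ is the fraction of bins in which the two choices agree. If $u$ and $u'$ were independent, the event $u^Tu'\ge\varepsilon$ would have probability at most $2^Np_0^{-\varepsilon N}$. Fano's inequality therefore gives, for each $\varepsilon>0$ and large $n$,

$$\Pr(u^Tu'\ge\varepsilon)\le\frac{Cn+\ln2}{N(\varepsilon\ln p_0-\ln2)}\to0 .$$

Let $\bar f$ be the posterior mean of $f_u$. Given the training sample, $u$ and $u'$ are independent posterior draws. By (22),

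$$\mathrm E\,\chi^2(\bar f\,\|\,f_0)=\mathrm E\,\frac{r^2u^Tu'}{1-r^2u^Tu'}\le\frac{r^2}{1-r^2}\,\mathrm E\,u^Tu'\to0 .$$

Given the training sample, a new observation from group $y$ has density $\bar f(\cdot-\mu_y)$. The conditional error of any classifier is thus at least (21) minus the total variation distance between $\bar f$ and $f_0$. Its error averaged over the prior is at least $E_m-o(1)$, and so is its worst-case error. ∎

**Proof of part (b).** Take $m=g=1$ and $h=18$. Choose $0<t\le(K-1)/(K+1)$ with $-\ln(1-t^2)<a$. By Lemma 3 and (7), the prior is supported on $\Gamma_0$.

Here $r=t$, and $u$ is one of $p_0$ coordinate vectors. Consider the $n+1$ noise vectors of the training sample and the new observation. By (22), the chi-square divergence of their mixed law from $f_0^{\otimes(n+1)}$ is at most

$$p_0^{-1}(1-t^2)^{-(n+1)}\to0 .$$

By (21), every classifier has average error at least $\bar\Phi(c\sqrt{1-t^2}/2)-o(1)$. Letting $t$ increase to the supremum of its allowed values proves the claim. ∎

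**Proof of the Corollary.** Let $m=\lceil1/(2\alpha)\rceil$. Since $2\alpha(m-1)<1$, Theorem 1(b) applies. Also $\varepsilon=2\alpha m-1>0$, and

$$\frac{\kappa^{2m}\ln(p/n)}n=\left(\frac n{\ln p}\right)^{\varepsilon}\frac{\ln(p/n)}{\ln p}\to\infty,$$

as is seen by treating $p\ge n^2$ and $p<n^2$ separately. So Theorem 2(a) applies as well, and the two bounds agree.

In the last assertion, sufficiency is Theorem 1(a). If the condition fails, then $\kappa\ge(n/\ln p)^\alpha$ along a subsequence, for some $\alpha>0$ with $1/(2\alpha)$ not an integer. Along this subsequence the min-max error is at least $E_{\lceil1/(2\alpha)\rceil}-o(1)$, while every Bayes error in the class is at most $\bar\Phi(c/2)$. ∎

The same construction justifies two claims made in the text. Take $m=1$, $h=18$ and $t=(K-1)/(K+1)$. With $g=1$, the point (17) lies in $\Gamma_0$, and the direction $F^{-1}\Delta=\Delta$ has error $E_1$, as stated in Section 4. With $g=\lfloor\sqrt n\rfloor$, all conditions of $\Gamma_0$ other than stability hold. The proof of part (a) then gives the lower bound $E_1$ whenever $p/n\to\infty$, as stated in Section 5.

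## References

1. A. Belloni, V. Chernozhukov and L. Wang. Square-Root Lasso: Pivotal Recovery of Sparse Signals via Conic Programming. *Biometrika* 98: 791-806, 2011.
2. P.J. Bickel and E. Levina. Some Theory for Fisher's Linear Discriminant Function, "Naive Bayes", and Some Alternatives When There Are Many More Variables than Observations. *Bernoulli* 10: 989-1010, 2004.
3. X. Bing and M. Wegkamp. Optimal Discriminant Analysis in High-Dimensional Latent Factor Models. *Annals of Statistics* 51: 1232-1257, 2023.
4. T.T. Cai and W. Liu. A Direct Estimation Approach to Sparse Linear Discriminant Analysis. *Journal of the American Statistical Association* 106: 1566-1577, 2011.
5. T.T. Cai and L. Zhang. High Dimensional Linear Discriminant Analysis: Optimality, Adaptive Algorithm and Missing Data. *Journal of the Royal Statistical Society B* 81: 675-705, 2019.
6. Y.-J. Chen and M. Tang. Classification of High-Dimensional Data with Spiked Covariance Matrix Structure. arXiv:2110.01950, 2021.
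7. E. Dobriban and S. Wager. High-Dimensional Asymptotics of Prediction: Ridge Regression and Classification. *Annals of Statistics* 46: 247-279, 2018.
8. D.L. Donoho and B. Ghorbani. Optimal Covariance Estimation for Condition Number Loss in the Spiked Model. arXiv:1810.07403, 2018.
9. A.P. Duarte Silva. Linear Discriminant Rules for High-Dimensional Correlated Data: Asymptotic and Finite Sample Results. Working Paper (Management) 09/2009, Universidade Católica Portuguesa, Porto, 2009.
10. A.P. Duarte Silva. Two-Group Classification with High-Dimensional Correlated Data: A Factor Model Approach. *Computational Statistics and Data Analysis* 55: 2975-2990, 2011.
11. J. Fan, Y. Feng and X. Tong. A Road to Classification in High Dimensional Space: The Regularized Optimal Affine Discriminant. *Journal of the Royal Statistical Society B* 74: 745-771, 2012.
12. G.H. Golub and C.F. Van Loan. *Matrix Computations.* Johns Hopkins, Baltimore, 1996.
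13. A. Greenbaum. Comparison of Splittings Used with the Conjugate Gradient Algorithm. *Numerische Mathematik* 33: 181-193, 1979.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.
15. G. Raskutti, M.J. Wainwright and B. Yu. Restricted Eigenvalue Properties for Correlated Gaussian Designs. *Journal of Machine Learning Research* 11: 2241-2259, 2010.
16. J. Shao, Y. Wang, X. Deng and S. Wang. Sparse Linear Discriminant Analysis by Thresholding for High Dimensional Data. *Annals of Statistics* 39: 1241-1265, 2011.
17. C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized Linear Regression: A Precise Analysis of the Estimation Error. *Proceedings of Machine Learning Research* 40: 1683-1709, 2015.
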